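\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\AW}{\mathrm{AW}}
\newcommand{\GW}{\mathrm{GW}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Anchor Features Determine Shapes with a Corner\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anchor feature of a measure records how distances are distributed around each point, and forgets where the points are. Comparing anchor features by optimal transport gives the Anchor Wasserstein (AW) distance, a convex substitute for the Gromov--Wasserstein (GW) distance. It is known to vanish on some non-isometric pairs. We show that this never happens for solid polyhedra. More generally, a compactly supported probability measure on $\R^d$ whose support has one corner is determined up to isometry by its anchor feature, among all compactly supported measures on $\R^d$. We assume no convexity, no genericity and nothing about the density. At each such measure GW is bounded by a power of AW, and for generic densities by a constant multiple of AW. For uniform solids with a corner and $d\ge3$, the rank-based anchor feature, which also forgets the values of the distances, still determines the solid up to similarity. The hypotheses cannot simply be dropped: we construct non-congruent smooth convex bodies with equal anchor features in every dimension $d\geq4$, and non-homeomorphic polyhedral surfaces with equal geodesic anchor features.
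\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance vanishes exactly on isomorphic measured metric spaces, but it is defined by a non-convex quadratic program. A common remedy, due to \citet{memoli}, describes each point by its \emph{profile}, the distribution of its distances to the other points, and transports profiles instead of points. \citet{sato} call the distribution of profiles the \emph{anchor feature}. They build fast distances on it, including the Anchor Wasserstein (AW) distance, and make them robust by replacing distances with ranks. In their experiments on 3D shapes these distances compete with GW, although the anchor feature is not injective. This leaves the question of how much of a shape is lost in passing to anchors, and then to ranks.

\textbf{What anchors are known to determine.} Distinct finite spaces can share an anchor feature \citep{memoli}, even in $\R^3$ \citep{pozd}. Generic point clouds are determined \citep{boutin,widd}. The global distribution of distances separates generic polygons \citep{ohara}, but not all convex polygons \citep{mallows}. The closest work to ours is that of \citet{mn}, who posed the inverse problem for profiles class by class. They characterize spheres and generic metric trees, and they show that two plane curves are congruent if a twice differentiable measure-preserving map between them preserves profiles. These results rely on genericity, on a special shape, or on a one-dimensional structure.

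\textbf{Richer invariants.} Injectivity can be restored by using several anchors at once. Three Weisfeiler--Leman rounds on $(d-1)$-tuples identify finite clouds in $\R^d$ \citep{delle}. Recently, \citet{hur} showed that profiles of \emph{pairs} of points give a metric on all compact measured metric spaces, and that this metric controls GW in a H\"older sense under a mass growth condition. Its objective is, like that of GW, quadratic in the transport plan. For Euclidean shapes we obtain both conclusions with a single anchor, hence with a linear program.

\textbf{From anchors to tomography.} The profile of $x$ lists the integrals of the measure over spheres centered at $x$. Inverting the anchor feature is therefore a spherical tomography problem with unknown centers, akin to tomography with unknown view angles \citep{basu}. We borrow two ideas. The moment polynomials of Section~\ref{sec:pde}, and the plan of combining them with analytic microlocal information on the support, come from the theory with known centers \citep{aq}. Reading a metric from the second derivatives of solutions of a known equation is standard in inverse spectral geometry \citep{kkl}.

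\textbf{Contributions.} Our main result is that one corner in the support makes a measure identifiable from its anchor feature, in every dimension (Theorem~\ref{thm:complete}). The same holds for all measures supported on a generic smooth shape. We then prove reverse inequalities between GW and AW (Theorem~\ref{thm:stable}), and show that for solids with a corner, ranks lose only the scale (Theorem~\ref{thm:rank}). Section~\ref{sec:counter} gives counterexamples for smooth shapes and for geodesic distances. All proofs are in Appendix~\ref{sec:proofs}.

\section{Anchors of Euclidean Measures}

Let $d\ge2$, and let $\cP_d$ be the set of compactly supported Borel probability measures on $\R^d$. Isometries include reflections. A set is \emph{Zariski dense} if no nonzero polynomial vanishes on it.

\textbf{Anchor features.} For $\mu\in\cP_d$ and any $x\in\R^d$, the profile $\rho^\mu_x$ is the law of $|x-Y|$ for $Y\sim\mu$. The anchor feature $\cA(\mu)\in\cP(\cP(\R))$ is the law of $\rho^\mu_X$ for $X\sim\mu$. By continuity and compactness, its support is $\{\rho^\mu_x: x\in\supp\mu\}$.

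\textbf{Distances.} Write $W_1$ for the $1$-Wasserstein distance and $\Pi(\mu,\nu)$ for the set of couplings. We use
\begin{align*}
\AW(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\int W_1(\rho^\mu_x,\rho^\nu_{x'})\,d\pi(x,x'),\\
\GW(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\iint\big||x-y|-|x'-y'|\big|\,d\pi(x,x')\,d\pi(y,y').
\end{align*}
This AW has no entropic term, and it is the third lower bound of \citet{memoli}. It equals the $W_1$ distance between $\cA(\mu)$ and $\cA(\nu)$, so it is a pseudometric that vanishes exactly when the anchor features agree. For every isometry $g$,
\begin{equation}\label{eq:easy}
\AW(\mu,\nu)\le\GW(\mu,\nu)\le 2W_1(\mu,g_\sharp\nu).
\end{equation}

\textbf{Ranks.} Let $F_\mu(t)=\mathbb P(|Y-Y'|<t)$ for independent $Y,Y'\sim\mu$. The rank-based anchor feature $\cA_R(\mu)$ is the law of $(F_\mu)_\sharp\rho^\mu_X$. For uniform point clouds, this is the robust feature of \citet{sato}.

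\section{What Anchor Features Determine}

\textbf{Admissible supports.} A \emph{model cone} in $\R^d$ is a nonempty finite union $\cC$ of $d$-dimensional convex polyhedral cones such that $\cC\setminus\{0\}$ lies in an open half-space bounded by a hyperplane through $0$. A closed set $K$ has a \emph{corner} at $v$ if it coincides near $v$ with $\chi(\cC)$, where $\cC$ is a model cone and $\chi$ is a local $C^2$ diffeomorphism with $\chi(0)=v$ and $D\chi(0)=I$. Every solid polyhedron, meaning a finite union of $d$-dimensional convex polytopes, has a corner at each vertex of its convex hull. The faces at a corner may be curved, and $K$ is arbitrary elsewhere.

A pair $(y,\xi)$ is an \emph{exterior normal} of $K$ if $y\in K$ and $\xi=\nabla f(y)\ne0$ for a $C^2$ function $f$ whose restriction to $K$ has a local maximum at $y$. We call a compact set \emph{admissible} if it has a corner, or if its exterior normals are Zariski dense in $\R^{2d}$. The second alternative covers generic smooth curves, surfaces and domains.

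\begin{proposition}\label{prop:generic}
Let $M$ be a closed manifold of dimension between $1$ and $d-1$, or a compact $d$-manifold with boundary. A residual set of $C^\infty$ embeddings $M\to\R^d$ have admissible image.
\end{proposition}

\textbf{Completeness.} In the next theorem the only hypothesis concerns the support of one of the two measures.

\begin{theorem}\label{thm:complete}
Let $\mu\in\cP_d$ have admissible support. If $\nu\in\cP_d$ and $\cA(\nu)=\cA(\mu)$, then $\nu=g_\sharp\mu$ for an isometry $g$. There are finitely many such $g$. For every $x$ outside an algebraic hypersurface, $\rho^\nu_{x'}=\rho^\mu_x$ holds exactly when $x'=gx$ for one of them.
\end{theorem}

So AW is a metric on congruence classes of weighted solid polyhedra. It also separates polyhedra of different dimensions, as one sees by embedding the smaller space in the larger. If $\mu$ has a density, the last assertion shows that a plan of zero AW cost is concentrated on the graphs of true congruences.

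\textbf{Stability.} The first inequality in \eqref{eq:easy} can be reversed. Call $\mu$ \emph{separating} if, for some $m$, the first $m$ even moments of $\rho_x^\mu$ define an injective immersion $\R^d\to\R^m$.

\begin{theorem}\label{thm:stable}
Let $\mu\in\cP_d$ have admissible support, and let $R\ge\diam\supp\mu$. There are $C>0$ and $\alpha\in(0,1]$, depending only on $\mu$ and $R$, such that (a) and (b) hold for every $\nu\in\cP_d$ with $\diam\supp\nu\le R$.
\begin{enumerate}
\item[(a)] We have $\ \GW(\mu,\nu)\le 2\min_g W_1(\mu,g_\sharp\nu)\le C\,\AW(\mu,\nu)^\alpha$.
\item[(b)] If $\mu$ is separating, one can take $\alpha=1$. Moreover, there is an isometry $g$ such that every optimal AW plan $\pi$ satisfies $\int|x-gx'|\,d\pi\le C\,\AW(\mu,\nu)$.
\item[(c)] Separating measures are generic. Let $f$ be a positive continuous probability density on the closure $K$ of a bounded open set. Then $(f+q)\,dx|_K$ is separating for almost every small polynomial $q$ of degree at most $4d+2$ with $\int_Kq=0$.
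\end{enumerate}
\end{theorem}

In case (b), the solution of the linear problem AW solves the quadratic problem GW up to a factor that does not depend on $\nu$. The measure $\nu$ may be a finite cloud. If $\mu$ is also replaced by a cloud $\hat\mu$ on its support, (a) and the triangle inequality give $\GW(\hat\mu,\nu)\le C'(\AW(\hat\mu,\nu)+W_1(\hat\mu,\mu))^\alpha$.

\textbf{Ranks.} A \emph{solid} is the closure of a nonempty bounded connected open set, equipped with its normalized Lebesgue measure.

\begin{theorem}\label{thm:rank}
Let $d\ge3$, and let $K,L\subset\R^d$ be solids such that $K$ has a corner. Then $\cA_R(K)=\cA_R(L)$ if and only if $K$ and $L$ are similar.
\end{theorem}

Uniqueness theorems for ordinal embedding \citep{klein} assume that each rank is attached to a known pair of points. Here the second point of each pair is forgotten.

\section{Differential Equations for Anchors}\label{sec:pde}

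\textbf{Summary of the argument.} The profile of $x$ determines the heat flow $e^{t\Delta}\mu$ at $x$ for all times, and so it determines the Laplacian of that flow at $x$. If a smooth map matches the profiles of $\mu$ with those of $\nu$, the flow solves two heat equations, one for each Euclidean structure. Unless the map is an isometry, the difference of the two Laplacians is a nonzero operator $D$ of second order that annihilates the flow at all times. Linear algebra replaces $D$ by an operator with polynomial coefficients on all of $\R^d$. Its iterated commutators with $\Delta$ annihilate $\mu$ itself. By Holmgren's theorem, the normal lines of the support that pass through a generic point must then lie on a quadratic cone. At a corner there are too many normal lines for this.

We now state the steps. For smooth $\varphi$, put $u^\mu_\varphi(x)=\int\varphi(|x-y|^2)\,d\mu(y)$, which depends only on $\rho^\mu_x$. Differentiation gives
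\begin{equation}\label{eq:lap}
\Delta u^\mu_\varphi=u^\mu_{\Lambda\varphi},\qquad \Lambda\varphi(s)=4s\varphi''(s)+2d\varphi'(s).
\end{equation}
In particular, the polynomials $P^\mu_k(x)=\int|x-y|^{2k}d\mu(y)$ satisfy
\begin{equation}\label{eq:rec}
\Delta P_k^\mu=c_kP^\mu_{k-1},\qquad c_k=2k(2k+d-2).
\end{equation}
Their values at $x$ determine $\rho^\mu_x$. Hence
\[
Z(\mu,\nu)=\{(x,x')\in\R^{2d}:\rho^\mu_x=\rho^\nu_{x'}\}
\]
is an algebraic set.

Let $\cD$ be the space of real operators $\sum G_{ij}\partial_i\partial_j+\sum b_i\partial_i$ with constant coefficients and $G$ symmetric. We say that $\mu$ is \emph{nondegenerate at $x$} if no nonzero $D\in\cD$ satisfies $(De^{t\Delta}\mu)(x)=0$ for all $t>0$. It is \emph{nondegenerate} if this holds at some $x$. For $\mu\in\cP_d$ we have
\[
\int e^{-\tau|x-y|^2}d\mu(y)=\sum_k\frac{(-\tau)^k}{k!}P_k^\mu(x),
\]
so it is equivalent to test $D$ on the $P_k^\mu$. Nondegeneracy at $x$ is the nonvanishing of a determinant that involves finitely many $P_k^\mu$. If it holds at one point, it therefore holds outside an algebraic hypersurface.

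\begin{proposition}\label{prop:normal}
Let $\mu$ belong to $\cP_d$, or be Lebesgue measure on a model cone. If $\mu$ is degenerate at every point, there is a real-analytic field $G\not\equiv0$ of symmetric matrices on $\R^d$ such that
\begin{equation}\label{eq:normal}
\xi^\top G(y+s\xi)\,\xi=0
\end{equation}
for all exterior normals $(y,\xi)$ of $\supp\mu$ and all $s\in\R$. If $\mu\in\cP_d$, then $G$ can be chosen polynomial.
\end{proposition}

\begin{proposition}\label{prop:corner}
If $\mu\in\cP_d$ has admissible support, then $\mu$ is nondegenerate and $\supp\mu$ is Zariski dense. Lebesgue measure on a model cone is also nondegenerate.
\end{proposition}

\begin{proposition}\label{prop:rigid}
Let $\mu,\nu\in\cP_d$, with $\mu$ nondegenerate. Let $Z'\subset Z(\mu,\nu)$ be semialgebraic, with Zariski dense projection to the first factor. Then there is an isometry $g$ such that $g_\sharp\mu=\nu$ and $Z'$ contains the graph of $g$ over some ball.
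\end{proposition}

Linearizing the last argument gives a Lipschitz estimate. Write $\Phi^\mu=(P_1^\mu,\dots,P_m^\mu)$. We measure polynomial maps by the $L^2$ norm $\|\cdot\|$ on the closed ball $B$ of radius $R$ about $0$.

\begin{proposition}\label{prop:linear}
Let $\mu$ be a centered probability measure on $B$ with admissible support, and let $m$ be large enough. There is $C$ such that every centered probability measure $\nu$ on $B$ satisfies
\[
\min_{g\in O(d)}\|\Phi^{g_\sharp\nu}-\Phi^\mu\|\le C\,\AW(\mu,\nu).
\]
\end{proposition}

\section{Counterexamples}\label{sec:counter}

We ask whether smoothness and convexity can replace the corner, and whether geodesic distances can replace Euclidean ones. Both answers are negative.

\textbf{Smooth convex bodies.} We place two bumps on a ball and reflect one of them. Rearranging bumps is a familiar device \citep{mallows,ryabogin}, but it ordinarily preserves only averaged data. To preserve the whole anchor feature, we make each bump invariant under a different circle in a common torus, in the spirit of the torus method for isospectral metrics \citep{schueth}.

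\begin{proposition}\label{prop:smooth}
For every $d\ge4$ there are non-congruent, centrally symmetric convex bodies $K_\pm\subset\R^d$, smooth and arbitrarily $C^\infty$-close to the ball, with $\cA(K_+)=\cA(K_-)$. Their boundaries, with normalized area and Euclidean distance, also have equal anchor features.
\end{proposition}

In particular, the inverse problem for profiles has a negative answer for smooth closed hypersurfaces of $\R^d$ when $d\ge4$, although the generic hypersurface is determined.

\textbf{Geodesic distances.} The shape experiments of \citet{sato} use geodesic distances on surfaces. In that setting, vertices do not ensure completeness.

\begin{proposition}\label{prop:geodesic}
There are two closed connected polyhedral surfaces that are not homeomorphic and have equal anchor features for geodesic distance and normalized area.
\end{proposition}

\section{Conclusion}

For Euclidean measures whose support has a corner, the anchor feature loses no information, and AW controls GW. For solids with a corner in dimension at least three, passing to ranks loses only the scale. Several questions remain open. Our constants are not explicit. We do not know whether \emph{every} smooth solid in $\R^3$ is determined. Boundaries of polyhedra with area measure are not covered, since they are not Zariski dense. Finally, our theorems do not apply to the Anchor Energy distance of \citet{sato}. With the $W_1$ kernel it compares the laws of $\rho_X([0,t])$ one radius $t$ at a time, and it would be interesting to know which shapes these marginals determine.

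\begin{thebibliography}{99}
\bibitem[Agranovsky and Quinto(1996)]{aq} M.~Agranovsky and E.~T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. \emph{J. Funct. Anal.}, 139, 1996.
\bibitem[Basu and Bresler(2000)]{basu} S.~Basu and Y.~Bresler. Uniqueness of tomography with unknown view angles. \emph{IEEE Trans. Image Process.}, 9, 2000.
\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Boutin and Kemper(2004)]{boutin} M.~Boutin and G.~Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. Appl. Math.}, 32, 2004.
\bibitem[Delle Rose et~al.(2023)]{delle} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache, and P.~Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. \emph{NeurIPS}, 2023.
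\bibitem[H\"ormander(1990)]{horm} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem[Hur et~al.(2026)]{hur} Y.~Hur, Y.~Khoo, and J.~Wang. Distance profile distance hierarchy for Gromov--Wasserstein. arXiv:2612.37398, 2026.
\bibitem[Katchalov et~al.(2001)]{kkl} A.~Katchalov, Y.~Kurylev, and M.~Lassas. \emph{Inverse Boundary Spectral Problems}. Chapman \& Hall/CRC, 2001.
\bibitem[Kleindessner and von Luxburg(2014)]{klein} M.~Kleindessner and U.~von Luxburg. Uniqueness of ordinal embedding. \emph{COLT}, 2014.
\bibitem[Malgrange(1966)]{malg} B.~Malgrange. \emph{Ideals of Differentiable Functions}. Oxford University Press, 1966.
\bibitem[Mallows and Clark(1970)]{mallows} C.~L. Mallows and J.~M.~C. Clark. Linear-intercept distributions do not characterize plane sets. \emph{J. Appl. Probab.}, 7, 1970.
\bibitem[M\'emoli(2011)]{memoli} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11, 2011.
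\bibitem[M\'emoli and Needham(2022)]{mn} F.~M\'emoli and T.~Needham. Distance distributions and inverse problems for metric measure spaces. \emph{Stud. Appl. Math.}, 149, 2022. arXiv:1810.09646.
\bibitem[O'Hara(2026)]{ohara} J.~O'Hara. Identification of generic polygonal domains by integral-geometric invariants. arXiv:2608.02288, 2026.
\bibitem[Pozdnyakov and Ceriotti(2022)]{pozd} S.~Pozdnyakov and M.~Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. \emph{Mach. Learn.: Sci. Technol.}, 3, 2022.
\bibitem[Ringel(1974)]{ringel} G.~Ringel. \emph{Map Color Theorem}. Springer, 1974.
\bibitem[Ryabogin and Yaskin(2012)]{ryabogin} D.~Ryabogin and V.~Yaskin. On counterexamples in questions of unique determination of convex bodies. arXiv:1201.0544, 2012.
\bibitem[Sato et~al.(2020)]{sato} R.~Sato, M.~Cuturi, M.~Yamada, and H.~Kashima. Fast and robust comparison of probability measures in heterogeneous spaces. arXiv:2002.01615, 2020.
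\bibitem[Schueth(2001)]{schueth} D.~Schueth. Isospectral metrics on five-dimensional spheres. \emph{J. Differential Geom.}, 58, 2001.
\bibitem[Widdowson and Kurlin(2022)]{widd} D.~Widdowson and V.~Kurlin. Resolving the data ambiguity for periodic crystals. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We use the following published results.
\begin{itemize}
\item \emph{Holmgren's theorem} \citep[Theorem 8.6.5]{horm}. If a differential operator with real-analytic coefficients annihilates a distribution, its principal symbol vanishes at every exterior normal of the support of that distribution.
\item \emph{Malgrange's theorem} \citep[Chapter VI]{malg}. An ideal of $C^\infty(\R^n)$ generated by finitely many real-analytic functions is closed.
\item \emph{Semialgebraic sets} \citep{bcr}. Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections. A Zariski dense semialgebraic subset of $\R^d$ has interior. A semialgebraic map on an open set is smooth on a dense open subset.
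\end{itemize}

\subsection{Completeness}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix $n$, and let $f_1,\dots,f_N$ be a basis of the polynomials of degree at most $n$ on $\R^{2d}$. Consider the embeddings whose image has exterior normals $(y_j,\xi_j)$, $1\le j\le N$, with $\det[f_i(y_j,\xi_j)]\ne0$. Here the exterior normals are the nonzero normal vectors of a closed submanifold, or the outward normals of a domain. So this set of embeddings is open.

It is also dense. Take normals at $N$ distinct points. By rescaling each $\xi_j$ and applying a small ambient diffeomorphism that is a rigid motion near each $y_j$, we can move the pairs $(y_j,\xi_j)$ independently to any nearby positions in $\R^{2d}$. The determinant is a nonzero polynomial in these positions. Intersecting over $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Consider the family of functions $P_k^\mu$ if $\mu\in\cP_d$, and the family $e^{t\Delta}\mu$ in the case of a cone. For each member $u$, let $Ju(x)$ be the vector of its partial derivatives of orders one and two. It is polynomial in $x$ in the first case and real-analytic in the second.

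By hypothesis, the largest rank $r$ that these vectors attain at a point is less than $\dim\cD$. Choose $r$ members and $r$ coordinates whose minor is not identically zero, and choose one further coordinate. The signed $r\times r$ minors of the resulting $r\times(r+1)$ matrix are the coefficients of an operator
\[
D=\sum G_{ij}(x)\partial_i\partial_j+\sum b_i(x)\partial_i\not\equiv0 .
\]
For every member $u$, the function $Du$ is a minor of size $r+1$, so it vanishes. In both cases we get $De^{t\Delta}\mu=0$ on $\R^d$ for all $t>0$. If $G\equiv0$, we replace $D$ by $\partial_1\circ D$. So we may assume $G\not\equiv0$.

If a differential operator $A$ in $x$ annihilates $u_t=e^{t\Delta}\mu$ for all $t$, then so does $[\Delta,A]$, because
\[
[\Delta,A]u_t=\Delta(Au_t)-\partial_t(Au_t)=0.
\]
Put $D_0=D$ and $D_{j+1}=[\Delta,D_j]$. Letting $t\to0$ gives $D_j\mu=0$ as distributions. The operator $D_j$ has order at most $j+2$, and its symbol of that order is $(2\xi\cdot\nabla_x)^j\,\xi^\top G(x)\xi$. This symbol is either identically zero or the principal symbol. By Holmgren's theorem it vanishes at every exterior normal $(y,\xi)$. Thus all derivatives at $s=0$ of the analytic function $s\mapsto\xi^\top G(y+s\xi)\xi$ vanish, which proves \eqref{eq:normal}.
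\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corner}]
Suppose first that the exterior normals are Zariski dense. Then so is the support, and \eqref{eq:normal} with $s=0$ forces a polynomial $G$ to vanish. Proposition~\ref{prop:normal} gives nondegeneracy.

A set $K$ with a corner has interior, so it is Zariski dense. It remains to show that no analytic $G\not\equiv0$ satisfies \eqref{eq:normal} for such a $K$. This includes the case where $K$ is a model cone.

\emph{Reduction to a cone.} Put the corner at $0$. Let $G_0\not\equiv0$ be the lowest homogeneous term of the Taylor series of $G$ at $0$, of degree $\ell$. If $(y,\xi)$ is an exterior normal of $\cC$, then for small $\varepsilon>0$ the pair $(\chi(\varepsilon y),\xi_\varepsilon)$, with $\xi_\varepsilon=D\chi(\varepsilon y)^{-\top}\xi$, is an exterior normal of $K$. Therefore
\[
0=\varepsilon^{-\ell}\,\xi_\varepsilon^\top G\big(\chi(\varepsilon y)+\varepsilon s\xi_\varepsilon\big)\xi_\varepsilon\ \longrightarrow\ \xi^\top G_0(y+s\xi)\xi\qquad(\varepsilon\to0).
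\]
So it suffices to prove that a polynomial field $G$ satisfying \eqref{eq:normal} for a model cone $\cC\subset\R^n$ is zero. We use induction on $n\ge1$.

\emph{The apex.} The pair $(0,\xi)$ is an exterior normal for all $\xi$ in a nonempty open set. Taking $s=1$ gives the polynomial identity
\begin{equation}\label{eq:apex}
x^\top G(x)x=0 .
\end{equation}
This settles $n=1$.

\emph{The edges.} Let $n\ge2$, and let $e$ span an extreme ray of the convex hull of $\cC$. Then $e\in\cC$. Near $e$, the set $\cC$ coincides with $\R e+\cC_e$, where $\cC_e$ is the union of the projections to $e^\perp$ of those convex pieces that contain $e$. Since the ray is extreme, the projection of the convex hull is a pointed cone. Hence $\cC_e$ is a model cone in $e^\perp$.

If $(y,\xi)$ is an exterior normal of $\cC_e$, then $(te+\lambda y,\xi)$ is an exterior normal of $\cC$ for $t$ near $1$ and small $\lambda>0$. As $G$ is polynomial, $\xi^\top G(te+y+s\xi)\xi=0$ for all $t$ and $s$. For each $t$, apply the induction hypothesis to the restriction to $e^\perp$ of the forms $G(te+\cdot)$. We find that, for every $x$, the quadratic form $G(x)$ vanishes on $e^\perp$. It is thus divisible by the linear form $e\cdot\xi$.

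There are $n$ linearly independent choices of $e$. If $n\ge3$, this forces $G=0$. If $n=2$, then $\xi^\top G(x)\xi=\lambda(x)(e_1\cdot\xi)(e_2\cdot\xi)$ for a polynomial $\lambda$, and \eqref{eq:apex} gives $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
The projection of $Z'$ has interior. So $Z'$ contains the graph of a smooth map $T$ over a ball $U$, and we may assume that $\mu$ is nondegenerate at every point of $U$. On $U$ we have $P_k^\mu=P_k^\nu\circ T$ for all $k$. Nondegeneracy, applied to first-order operators, shows that the gradients $\nabla P_k^\mu(x)$ span $\R^d$. Hence $DT$ is invertible, and after shrinking $U$ the map $T$ is a diffeomorphism onto its image. Define
\begin{equation}\label{eq:pull}
\Delta_Tf=\big(\Delta(f\circ T^{-1})\big)\circ T .
\end{equation}
This operator has no term of order zero, and its second-order coefficients form the matrix $(DT^\top DT)^{-1}$. By \eqref{eq:rec},
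\[
\Delta_TP_k^\mu=(\Delta P_k^\nu)\circ T=c_kP_{k-1}^\nu\circ T=c_kP^\mu_{k-1}=\Delta P_k^\mu .
\]
Nondegeneracy gives $\Delta_T=\Delta$ at each point of $U$. So $DT$ is orthogonal throughout $U$, and $T$ is the restriction of an isometry $g$. The polynomial identities $P_k^\mu=P_k^\nu\circ g$ then hold on $\R^d$. Thus $e^{t\Delta}\mu=(e^{t\Delta}\nu)\circ g$, and letting $t\to0$ gives $g_\sharp\mu=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The two anchor features have the same support, so the projection of $Z(\mu,\nu)$ contains $\supp\mu$. Propositions~\ref{prop:corner} and~\ref{prop:rigid} provide $g$.

The symmetries of $\mu$ form a compact Lie group. If it were infinite, a nonzero Killing field would annihilate every $P^\mu_k$, contrary to nondegeneracy. So there are finitely many $g$. Remove their graphs from $Z(\mu,\nu)$. By Proposition~\ref{prop:rigid}, the projection of the remaining semialgebraic set is not Zariski dense. This is the last assertion.
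\end{proof}

\subsection{Stability}

For measures on $B$, the profiles of points of $B$ are supported in $[0,2R]$, where each moment is Lipschitz for $W_1$. So every optimal AW plan $\pi$ satisfies
\begin{equation}\label{eq:mom}
\int|\Phi^\mu(x)-\Phi^\nu(x')|\,d\pi(x,x')\le C\,\AW(\mu,\nu).
\end{equation}
We abbreviate $\Phi=\Phi^\mu$ and $P_k=P_k^\mu$. Constants may change from line to line and never depend on $\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take $m$ so large that, at each point of some ball $U$, no nonzero element of $\cD$ annihilates $P_1,\dots,P_m$. Suppose the estimate fails. Then there are centered measures $\nu_n$ on $B$, which we rotate into optimal position, such that
\[
\varepsilon_n:=\|\Phi^{\nu_n}-\Phi\|=\min_{g\in O(d)}\|\Phi^{\nu_n}-\Phi\circ g\|>n\,\AW(\mu,\nu_n).
\]
The $\varepsilon_n$ are bounded, so $\AW(\mu,\nu_n)\to0$. Along a subsequence, $\nu_n\to\nu_\infty$ in $W_1$, and $\AW(\mu,\nu_\infty)=0$ by \eqref{eq:easy}. By Theorem~\ref{thm:complete}, $\nu_\infty$ is an orthogonal image of $\mu$. Hence $\varepsilon_n\to0$ and $\supp\nu_\infty$ is Zariski dense.

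The maps $(\Phi^{\nu_n}-\Phi)/\varepsilon_n$ lie in a finite-dimensional space. Along a further subsequence they converge to a polynomial map $\Psi=(\Psi_1,\dots,\Psi_m)$ with $\|\Psi\|=1$. It has three properties:
\begin{enumerate}
\item[(i)] $\Delta\Psi_k=c_k\Psi_{k-1}$ with $\Psi_0=0$, by \eqref{eq:rec};
\item[(ii)] $\Psi_1$ is constant, because $P_1^\nu(x)-|x|^2$ is constant for centered $\nu$;
\item[(iii)] $\Psi$ is orthogonal to $(Ax)\cdot\nabla\Phi$ for every skew-symmetric $A$, by optimality of the position.
\end{enumerate}

Let $f$ be a polynomial on $\R^m$ with $f\circ\Phi=0$. By \eqref{eq:mom},
\[
\int|f\circ\Phi^{\nu_n}|\,d\nu_n\le C_f\,\AW(\mu,\nu_n)=o(\varepsilon_n).
\]
Also, $(f\circ\Phi^{\nu_n})/\varepsilon_n\to\nabla f(\Phi)\cdot\Psi$ uniformly on $B$. So this polynomial vanishes on $\supp\nu_\infty$, and hence everywhere. In other words, $\Psi(x)$ lies in the Zariski tangent space at $\Phi(x)$ of the Zariski closure of $\Phi(\R^d)$.

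That variety is irreducible of dimension $d$. For $x$ outside a proper algebraic subset, $\Phi(x)$ is a nonsingular point and $D\Phi(x)$ has rank $d$, so the tangent space is the image of $D\Phi(x)$. Thus $\Psi=V\cdot\nabla\Phi$ for a smooth vector field $V$ on a ball inside $U$. By (i) and \eqref{eq:rec},
\[
[\Delta,V\cdot\nabla]P_k=\Delta\Psi_k-c_k\,V\cdot\nabla P_{k-1}=0\qquad(1\le k\le m).
\]
The commutator equals $2\sum(\partial_iV_j)\partial_i\partial_j+(\Delta V)\cdot\nabla$. By the choice of $m$, we get $\partial_iV_j+\partial_jV_i=0$. So $V(x)=Ax+a$ with $A$ skew-symmetric. Then $\Psi_1=2a\cdot x$, and (ii) gives $a=0$. Now (iii) gives $\Psi=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Center both measures, so that they are supported in $B$, and put $\delta=\AW(\mu,\nu)$. Let $Q_k(x,x')=P_k(x)-P_k(x')$. Choose $m$ large enough for Proposition~\ref{prop:linear} and, by Hilbert's basis theorem, so that $Q_1,\dots,Q_m$ generate the ideal generated by all the $Q_k$. Move $\nu$ by the orthogonal map of Proposition~\ref{prop:linear}. Norms on polynomials of bounded degree are equivalent, so \eqref{eq:mom} gives, for every optimal AW plan,
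\begin{equation}\label{eq:same}
\int|\Phi(x)-\Phi(x')|\,d\pi(x,x')\le C\delta .
\end{equation}

\emph{(b)} We may also take $m$ so large that $\Phi$ is an injective immersion. By compactness, $|x-x'|\le C|\Phi(x)-\Phi(x')|$ on $B\times B$. The claim follows from \eqref{eq:same} and \eqref{eq:easy}.

\emph{(a)} Let $\mathcal I\subset C^\infty(\R^{2d})$ be the ideal generated by $Q_1,\dots,Q_m$. It is closed by Malgrange's theorem. The linear map $\varphi\mapsto u^\mu_\varphi(x)-u^\mu_\varphi(x')$ is continuous from $C^\infty(\R)$ to $C^\infty(\R^{2d})$. It sends polynomials, which are dense, into $\mathcal I$. So it takes all its values in $\mathcal I$.

By the open mapping theorem for Fr\'echet spaces, the sums $\sum_{j\le m}a_jQ_j$ with $\sup_{B\times B}|a_j|<1$ form a neighborhood of $0$ in $\mathcal I$. Its preimage is a neighborhood of $0$ in $C^\infty(\R)$. By homogeneity, there is $n\ge1$ such that
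\begin{equation}\label{eq:div}
|u^\mu_\varphi(x)-u^\mu_\varphi(x')|\le C\|\varphi\|_{C^n(\R)}\,|\Phi(x)-\Phi(x')|\qquad(x,x'\in B).
\end{equation}

Fix a smooth function $\varphi_1$ that equals $e^{-s}$ for $s\ge0$ and $0$ for $s\le-1$. For $0<h\le1$, take $\varphi(s)=\varphi_1(s/h^2)$, and let $\gamma_h$ be the Gaussian density of covariance $(h^2/4)I$. For a constant $c>0$ depending on $d$,
\begin{align*}
c\,h^d\|\gamma_h*(\mu-\nu)\|_{L^2}^2
&=\int u^\mu_\varphi\,d\mu-2\int u^\mu_\varphi\,d\nu+\int u^\nu_\varphi\,d\nu\\
&=\int\Big[2\big(u^\mu_\varphi(x)-u^\mu_\varphi(x')\big)+\big(u^\nu_\varphi(x')-u^\mu_\varphi(x)\big)\Big]d\pi\ \le\ Ch^{-2n}\delta .
\end{align*}
The first difference is bounded using \eqref{eq:div} and \eqref{eq:same}. The second is at most $h^{-1}W_1(\rho^\mu_x,\rho^\nu_{x'})$, since $t\mapsto e^{-t^2/h^2}$ is $h^{-1}$-Lipschitz.

In the dual formula for $W_1(\mu,\nu)$ it suffices to use $1$-Lipschitz functions supported in $2B$, and these have bounded $L^2$ norm. Convolution with $\gamma_h$ changes such a function by at most $Ch$. Therefore
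\[
W_1(\mu,\nu)\le Ch+Ch^{-n-d/2}\delta^{1/2}.
\]
For $0<\delta\le1$, take $h=\delta^\alpha$ with $\alpha=1/(2n+d+2)$. For $\delta=0$, let $h\to0$. For $\delta>1$, use $W_1\le2R$.

\emph{(c)} Take $m=2d+1$. For $x\ne x'$, the polynomials $y\mapsto|x-y|^{2k}-|x'-y|^{2k}$, $1\le k\le m$, have the distinct degrees $2k-1$. Together with the constant $1$, they are linearly independent on $K$. Write $\Phi_q$ for the moment map of $(f+q)\,dx|_K$. It follows that $(x,x',q)\mapsto\Phi_q(x)-\Phi_q(x')$ is a submersion on $\{x\ne x'\}$. Its zero set has codimension $2d+1$, so the projection of this set to the space of $q$ has measure zero.

For a unit vector $e$, the polynomials $y\mapsto e\cdot\nabla_x|x-y|^{2k}$ also have degrees $2k-1$. The same argument therefore applies to $(x,e,q)\mapsto e\cdot\nabla\Phi_q(x)$. Hence $\Phi_q$ is an injective immersion for almost every $q$.
\end{proof}

\subsection{Ranks}

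\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Similarities preserve $\cA_R$. For the converse, rescale $K$ and $L$ to have volume $1$, and call their diameters $d_K$ and $d_L$.

\emph{Step 1: the change of scale between the two solids.} We have $F_K'(t)=t^{d-1}c(t)$, where
\[
c(t)=\int_{S^{d-1}}\mathrm{vol}\big(K\cap(K+t\omega)\big)\,d\omega
=(2\pi)^{-d}\int|\widehat{1_K}(\xi)|^2\,j(t\xi)\,d\xi
\]
and $j$ is the Fourier transform of the area measure on $S^{d-1}$. Connectedness gives $c>0$ on $(0,d_K)$. The Bessel estimate $|\nabla j(\zeta)|\le C(1+|\zeta|)^{-(d-1)/2}$ and $d\ge3$ give $|\partial_tj(t\xi)|\le C/t$. So $c$ is $C^1$ on $(0,\infty)$. The same holds for $L$.

Consequently $\psi=F_L^{-1}\circ F_K$ is an increasing homeomorphism $[0,d_K]\to[0,d_L]$, and a $C^2$ diffeomorphism between the open intervals. Equality of the rank-based features gives
\[
\{\psi_\sharp\rho^K_x:x\in K\}=\{\rho^L_{x'}:x'\in L\}.
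\]
Call $x'\in L$ a \emph{partner} of $x\in K$ if $\rho^L_{x'}=\psi_\sharp\rho^K_x$. For small $t$, the maximum of $\rho_x^K([0,t])$ over $x\in K$ is the volume of a ball of radius $t$, and likewise for $L$. Hence $\psi(t)=t$ on some interval $[0,t_0]$ with $t_0>0$.

Call a smooth $\varphi$ \emph{short} if it vanishes on $[t_0^2,\infty)$. If $\varphi$ is short, then so is $\Lambda\varphi$, and $u^K_\varphi(x)=u^L_\varphi(x')$ for partners.

\emph{Step 2: short functions suffice near the corner.} Put the corner of $K$ at $0$, with model cone $\cC$. By Proposition~\ref{prop:corner} and analyticity, Lebesgue measure on $\cC$ is nondegenerate at an interior point $z$ of $\cC$. This is expressed by a nonzero determinant involving finitely many Gaussians. The determinant stays nonzero when we cut off the Gaussians smoothly at a large radius. It also stays nonzero when we then replace $\cC$ by $K/\varepsilon$ for small $\varepsilon$, because $1_{K/\varepsilon}\to1_\cC$ in $L^1_{\rm loc}$.

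Scaling back, we obtain a ball $U\subset K$ about $\varepsilon z$ with the following property. At each $x\in U$, no nonzero element of $\cD$ annihilates $u^K_\varphi$ for all short $\varphi$. After shrinking $U$, we can pick short $\varphi_1,\dots,\varphi_d$ such that $w^K=(u^K_{\varphi_i})_{i\le d}$ is a diffeomorphism from $U$ onto its image. Define $w^L$ with the same functions.

\emph{Step 3: the two Laplacians agree.} Each $x\in U$ has a partner $x'$, and $w^L(x')=w^K(x)$. By Sard's theorem, this is a regular value of $w^L$ for almost every $x\in U$. Countably many open sets on which $w^L$ is a diffeomorphism cover its regular points. So there is a smooth diffeomorphism $T=(w^L)^{-1}\circ w^K$, defined on an open subset of $U$, such that the relatively closed set
\[
E=\{x:Tx\text{ is a partner of }x\}
\]
has positive measure.

Fix a density point $x\in E$. If two $C^2$ functions agree on $E$, their gradients agree at all density points of $E$, and hence their Hessians agree at $x$. With $\Delta_T$ as in \eqref{eq:pull}, equation \eqref{eq:lap} then gives, for short $\varphi$,
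\[
\Delta_Tu^K_\varphi(x)=(\Delta u^L_\varphi)(Tx)=u^L_{\Lambda\varphi}(Tx)=u^K_{\Lambda\varphi}(x)=\Delta u^K_\varphi(x).
\]
By Step 2, $\Delta_T$ and $\Delta$ have the same coefficients at $x$.

\emph{Step 4: a differential equation for $\psi$.} For $\theta\in C_c^2((0,d_L))$, extend $\theta$ and $\theta\circ\psi$ by zero and put
\[
a(z)=\int_K\theta(\psi(|z-y|))\,dy,\qquad b(z)=\int_L\theta(|z-y|)\,dy .
\]
These functions are $C^2$, and $a=b\circ T$ on $E$. So $\Delta a(x)=\Delta b(Tx)$ by Step 3.

Let $\sigma(t)$ be the area of the intersection of $K$ with the sphere of radius $t$ about $x$. This is the density of $\rho^K_x$. Write both Laplacians in radial form and use $\rho^L_{Tx}=\psi_\sharp\rho^K_x$. With $\eta=\theta'\circ\psi$, we obtain
\begin{equation}\label{eq:weak}
\int\Big[\Big(\psi'-\frac1{\psi'}\Big)\eta'+(\psi''+\beta)\,\eta\Big]\sigma\,dt=0,
\qquad \beta=(d-1)\Big(\frac{\psi'}t-\frac1\psi\Big).
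\end{equation}
Every $\eta\in C^1_c((0,d_K))$ with $\int\eta\psi'=0$ arises from some $\theta$. The coefficients in \eqref{eq:weak} vanish on $(0,t_0)$, so we can meet this constraint by changing $\eta$ there. Thus \eqref{eq:weak} holds for all $\eta\in C^1_c((0,d_K))$. It says that $((\psi'-1/\psi')\sigma)'=(\psi''+\beta)\sigma$ as distributions.

Put $\kappa=1-(\psi')^{-2}$, which is $C^1$. By the product rule, $\kappa\sigma$ agrees almost everywhere with a locally Lipschitz function $Y$, and
\[
Y'=\sigma\Big(\frac{\kappa'}2+\frac\beta{\psi'}\Big)\quad\text{almost everywhere.}
\]

\emph{Step 5: $\psi$ is the identity on the support of $\rho^K_x$.} Let $H=\max_{y\in K}|x-y|$. If $H\le t_0$ there is nothing to prove. Otherwise fix $t_1\in(t_0,H)$. By connectedness, each sphere about $x$ of radius in $(0,H)$ meets the interior of $K$. So $\sigma$ lies between two positive constants on $[t_0,t_1]$.

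On that interval, define $S=Y^2/|\kappa|$ where $\kappa\ne0$, and $S=0$ elsewhere. By continuity, $|Y|$ is comparable to $|\kappa|$ at every point. Hence $S$ is continuous and comparable to $|\kappa|$, and $S(t_0)=0$. On the open set $\{\kappa\ne0\}$ it is locally Lipschitz, and almost everywhere there
\[
(Y^2/\kappa)'=2\sigma Y'-\sigma^2\kappa'=2\sigma^2\beta/\psi' .
\]
Integrating from the left endpoint of each component of $\{\kappa\neq0\}$ gives $|\kappa(t)|\le C\int_{t_0}^t|\beta|$. On the other hand,
\[
|\beta(t)|\le C\big(|\psi'(t)-1|+|\psi(t)-t|\big)\le C\max_{[t_0,t]}|\kappa| .
\]
Gronwall's inequality gives $\kappa=0$ on $[t_0,t_1]$. So $\psi$ is the identity on $[0,H]$.

We have shown that $\rho^L_{Tx}=\rho^K_x$ for almost every $x\in E$. The projection of $Z(K,L)$ therefore has positive measure and is Zariski dense. By Propositions~\ref{prop:corner} and~\ref{prop:rigid}, the rescaled solids are congruent.
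\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Write points of $\R^d=\mathbb C\times\mathbb C\times\R^{d-4}$ as $(r_1e^{i\theta_1},r_2e^{i\theta_2},w)$. In the unit sphere, take the two tori
\[
\mathbb T_a=\{r_1=\tfrac35,\ r_2=\tfrac45,\ w=0\},\qquad
\mathbb T_b=\{r_1=\tfrac45,\ r_2=\tfrac35,\ w=0\}.
\]
Let $a,b\ge0$ be smooth functions on the sphere that depend only on the distance to $\mathbb T_a$ and $\mathbb T_b$ respectively, and that decrease strictly in this distance while positive. Give them maxima $2$ and $1$, and disjoint supports inside $\{r_1r_2\ne0\}$. Let $K_\pm$ be the body with radial function $1+\varepsilon f_\pm$, where
\[
f_\pm=a\cos(\theta_1+\theta_2)+b\cos(\theta_1\pm3\theta_2).
\]
For small $\varepsilon>0$, both bodies are smooth, convex and centrally symmetric.

\emph{The anchor features agree.} Since $a$ and $b$ have disjoint supports, Lebesgue measure on $K_\pm$ is a sum $m_0+m_a+m_b^\pm$ of signed measures, coming from the ball and the two bumps. The measure $m_0$ is invariant under all rotations of $(\theta_1,\theta_2)$. The measure $m_a$ is invariant under those that fix $\theta_1+\theta_2$, and $m_b^+$ under those that fix $\theta_1+3\theta_2$. Finally, $m_b^-$ is the image of $m_b^+$ under the reflection $\theta_2\mapsto-\theta_2$. In particular, the two volumes are equal.

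Profiles are linear in the measure. So there is a single function $\Xi$ such that, for both signs,
\[
\big(\rho^{K_\pm}_x,\,1_{K_\pm}(x)\big)=\Xi(r_1,r_2,w,\ \theta_1+\theta_2,\ \theta_1\pm3\theta_2).
\]
The maps $(\theta_1,\theta_2)\mapsto(\theta_1+\theta_2,\theta_1\pm3\theta_2)$ are surjective endomorphisms of the $2$-torus, so both preserve Haar measure. Integrating first over the angles gives $\cA(K_+)=\cA(K_-)$.

The area measures of the boundaries split in the same way, with the same invariances. In the radial parametrization, the profile and the area element are again given by one function of these five variables. The same integration applies.

\emph{The bodies are not congruent.} A congruence fixes the center, so it is an orthogonal map $g$ with $f_+=f_-\circ g$. The local maxima of $f_\pm$ with positive value form two curves. These are $\Gamma=\mathbb T_a\cap\{\theta_1+\theta_2=0\}$, at height $2$, and $\Gamma_\pm=\mathbb T_b\cap\{\theta_1\pm3\theta_2=0\}$, at height $1$. So $g\Gamma=\Gamma$ and $g\Gamma_+=\Gamma_-$.

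Normalized arc length on either $\Gamma_\pm$ has covariance $\mathrm{diag}(\frac{16}{50},\frac{16}{50},\frac9{50},\frac9{50},0,\dots,0)$. Hence $g$ preserves both complex coordinate planes, and acts there by $\theta_j\mapsto s_j\theta_j+\text{const}$ with $s_j=\pm1$. Now $g\Gamma=\Gamma$ requires $s_1=s_2$, while $g\Gamma_+=\Gamma_-$ requires $s_1=-s_2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geodesic}]
The complete graph on $12$ vertices triangulates both a closed orientable surface and a closed non-orientable surface \citep{ringel}. Each triangulation has $44$ faces. Give the edges length $1$, and call the resulting metric graph $\mathcal G$. Replace each face $F$ by a copy $H_F$ of the surface of a right triangular prism with unit edges, with its bottom triangle removed, glued along $\partial F$. This produces two polyhedral surfaces that are not homeomorphic.

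A path in $H_F$ between two points of $\partial F$ is no shorter than an arc of $\partial F$ joining them. Indeed, if it stays in the side faces, we can project it to $\partial F$. Otherwise its length is at least $2>3/2$. So for $x\in H_F$ and $y\in H_{F'}$, the geodesic distance is
\[
\min_{p\in\partial F,\ p'\in\partial F'}\ d_{H_F}(x,p)+d_{\mathcal G}(p,p')+d_{H_{F'}}(p',y),
\]
except that for $F=F'$ we also take the minimum with $d_{H_F}(x,y)$.

Every permutation of the vertices is an isometry of $\mathcal G$. So the contribution of $H_{F'}$ to the profile of $x$ depends only on the position of $x$ in its prism and on which vertices of $F$ belong to $F'$. In either triangulation, each edge of $F$ lies in exactly one other face. Each vertex of $F$ lies in exactly $8$ faces that meet $F$ only there. The remaining $16$ faces are disjoint from $F$. Hence, on both surfaces, the profile of $x$ is the same function of its position in the prism, and the anchor features agree.
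\end{proof}

\end{document}
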